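\documentclass[11pt]{article}
\usepackage{amsfonts, amsmath, amssymb, amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]

\newcommand{\Real}{\mathbf{R}}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\N}{\mathbb{N}}

\begin{document}

\title{A Short Proof of Validity for Randomization Tests\\ with Staggered Adoption of Treatment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note revisits the randomization test of \citet{ST} for observational studies in which units take up treatment at different times. The test ranks the first adopter among all units, using weights from a fitted Cox model. Their main theorem states that its null rejection probability is asymptotically at most the nominal level. We give a self-contained proof of that theorem, under the same assumptions, from one set inclusion and one integral. The inclusion places the set of units that would trigger a rejection inside a set that does not involve the estimator. The integral bounds the chance that the first adopter belongs to this larger set. No approximation of distribution functions or quantiles is needed. The argument also yields a finite-sample bound that allows unbounded covariates.
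\end{abstract}

\section{Introduction} \label{sec:intro}

This note concerns tests of the hypothesis of no treatment effect when units take up a treatment at staggered times. \citet{ST} model these times with the proportional hazards model of \citet{Cox}. They compute a statistic for each unit as though it had been the first to adopt, weight the units by their estimated hazards, and reject if the statistic of the actual first adopter lies in the upper $\alpha$ tail. With equal weights, this is the placebo test of \citet{ADH}. Their Theorem 3.1 shows that the test is asymptotically of level $\alpha$ for every choice of statistic and every consistent estimator of the Cox coefficient.

Two features make the theorem delicate. The estimator may depend on the identity of the first adopter, so the weights cannot be treated as fixed. Moreover, the number of weights grows with the sample size. The original proof, which is the only one known to us, derives the exact conditional distribution function of the statistic, shows that the estimated distribution function is uniformly close to it, and then applies a lemma of \citet{RS} on quantiles of nearby distributions.

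Our proof uses the fact that the possible rejection sets are nested. At each time there is thus a largest one carrying at most a given fraction $a>\alpha$ of the true total hazard. This set does not involve the estimator, and the first adopter falls in it with probability at most $a$. Whenever the estimator is close to the truth, it contains the rejection set actually used. Letting $a$ decrease to $\alpha$ finishes the proof.

Each ingredient has precedents. The closest is in \citet{JC}, who compare weighted conformal $p$-values under true and estimated weights by bounding the ratio of the weights. Our inequality \eqref{eq:compare} is a comparison of the same kind, although their weights are estimated from independent data. Ratio bounds are also the basis of sensitivity analysis; see \citet{Rosenbaum}, \citet{FP} and \citet{JRC}. The device of guarding against all plausible values of a nuisance parameter, and adding the probability of the exceptional event, is that of \citet{BB}. The density that we integrate is the classical one for competing risks \citep[Chapter 8]{KP}. For other treatments of estimated assignment probabilities, see the total variation bounds of \citet{BWBS} and \citet{PH}, and the unions of confidence sets of \citet{HSG}. Our contribution is the short argument assembled from these ideas, and it invokes no result from any of these works.

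Section \ref{sec:setup} records the model and Section \ref{sec:main} states the results. Section \ref{sec:discussion} compares the two proofs and comments on the assumptions, and Section \ref{sec:conclusion} concludes. The complete proof is in the Appendix.

\section{Setup and Notation} \label{sec:setup}

The setting is that of \citet{ST}, with their superscripts $(n)$ suppressed. Unit $i\in\N=\{1,\dots,n\}$ has an adoption time $T_i\in[0,\infty)$. At each date $t\in\mathbb T=\{1,\dots,t_{\max}\}$ it has covariates $X_{i,t}\in\Real^d$ and potential outcomes $Y_{i,t}(r_i)$, one for each possible adoption time $r_i$. Covariates are extended to all $t\geq0$ by rounding $t$ to a date in $\mathbb T$ according to a fixed rule. For $r\in[0,\infty)^n$, let $Y(r)=(Y_{i,t}(r_i):i\in\N,\ t\in\mathbb T)$, and put
\[
X_i=(X_{i,t}:t\in\mathbb T),\qquad X=(X_i:i\in\N),\qquad T=(T_i:i\in\N),\qquad Y=Y(T)~.
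\]
Thus $Y$ collects the observed outcomes. The earliest adoption time is $T_{(1)}=\min_iT_i$, and $I_1$ is the unit that attains it. The hypothesis to be tested is
\begin{equation}\label{eq:null}
H_0:\ \text{the conditional distribution of $Y(r)$ given $X$ is the same for all } r\in[0,\infty)^n~.
\end{equation}
There are three assumptions.

\begin{assumption}\label{ass:unconf}
({\it Unconfoundedness}) Given $X$, the array $(Y(r):r\in[0,\infty)^n)$ is independent of $T$.
\end{assumption}

\begin{assumption}\label{ass:prop}
({\it Proportional Hazards})
\begin{itemize}
\item[(a)] Given $X$, the times $T_1,\dots,T_n$ are independent.
\item[(b)] The conditional distribution of $T_i$ given $X$ depends only on $X_i$.
\item[(c)] This distribution has a Lebesgue density and hazard rate $\lambda(t)\exp(X_{i,t}'\beta)$, where $\beta\in\Real^d$.
\item[(d)] The covariates are bounded: $\|X_{i,t}\|\leq M$ almost surely, for a constant $M$.
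\end{itemize}
\end{assumption}

\begin{assumption}\label{ass:cons}
({\it Consistency}) The estimator $\hat\beta_n$ converges in probability to $\beta$.
\end{assumption}

\noindent By Assumption \ref{ass:prop}(a)--(c), ties have probability zero, so $I_1$ is almost surely unique.

\begin{remark}\label{rem:conv}
({\it Conventions}). We spell out two readings on which the original proof also relies. The constant $M$ is common to all $i$, $t$ and $n$. The array in Assumption \ref{ass:unconf} is a random element of a function space on which evaluation, $(y,r)\mapsto y(r)$, is jointly measurable, so that $T$ may be substituted for $r$. Section \ref{sec:conv} shows that the theorem would be false if either were dropped.
\end{remark}

\section{Main Results} \label{sec:main}

We first describe the test. For $A\subseteq\N$ and $b\in\Real^d$, write
\[
W_t(A,b)=\sum_{i\in A}\exp(X_{i,t}'b)~,
\]
so that $\lambda(t)W_t(A,\beta)$ is the combined hazard of the units in $A$. Fix $\alpha\in(0,1)$ and any measurable, real-valued statistic $S_n(i,Y,t,X)$. The test of \citet{ST} is
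\begin{equation}\label{eq:test}
\phi_n=\Ind\{S_n(I_1,Y,T_{(1)},X)>\hat c_n\}~,
\end{equation}
where
\begin{equation}\label{eq:crit}
\hat c_n=\inf\left\{s\in\Real:\sum_{i\in\N}\frac{\exp(X_{i,T_{(1)}}'\hat\beta_n)}{W_{T_{(1)}}(\N,\hat\beta_n)}\,\Ind\{S_n(i,Y,T_{(1)},X)\leq s\}\geq1-\alpha\right\}~.
\end{equation}

The following lemma says that a set of units with a small share of the hazard at every instant is unlikely to supply the first adopter.

\begin{lemma}\label{lem:race}
Suppose that \eqref{eq:null} and Assumptions \ref{ass:unconf} and \ref{ass:prop}(a)--(c) hold. Let $a\geq0$ be a constant, and let $R_t\subseteq\N$ be a measurable function of $(t,Y,X)$ such that
\begin{equation}\label{eq:share}
W_t(R_t,\beta)\leq a\,W_t(\N,\beta)
\end{equation}
for every $t\geq0$. Then $P\{I_1\in R_{T_{(1)}}\}\leq a$.
\end{lemma}

The lemma does not apply directly to the set of units whose statistics exceed $\hat c_n$, because that set depends on $\hat\beta_n$. We apply it to a larger set. The required enlargement is governed by
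\[
D_n=\max_{i\in\N}\big|X_{i,T_{(1)}}'(\hat\beta_n-\beta)\big|~.
\]

\begin{theorem}\label{thm:main}
Suppose that \eqref{eq:null} and Assumptions \ref{ass:unconf} and \ref{ass:prop}(a)--(c) hold. Then, for every $n$, every estimator $\hat\beta_n$ and every $\epsilon>0$,
\begin{equation}\label{eq:bound}
E[\phi_n]\leq\alpha e^{2\epsilon}+P\{D_n>\epsilon\}~.
\end{equation}
In particular, under \eqref{eq:null} and Assumptions \ref{ass:unconf}--\ref{ass:cons},
\begin{equation}\label{eq:limsup}
\limsup_{n\to\infty}E[\phi_n]\leq\alpha~.
\end{equation}
\end{theorem}

\noindent Conclusion \eqref{eq:limsup} is Theorem 3.1 of \citet{ST}. The statistics of different units may be tied, and $\hat\beta_n$ may depend on the data in any way.

\begin{remark}
({\it Unbounded covariates}). By \eqref{eq:bound}, boundedness and consistency may be replaced with the single condition $D_n=o_P(1)$. This holds, for instance, if $\hat\beta_n-\beta=O_P(n^{-1/2})$ and the $X_i$ share a fixed distribution with a finite second moment. In that case, $P\{\max_i\|X_i\|>\eta\sqrt n\}\leq nP\{\|X_1\|^2>\eta^2n\}\to0$ for each $\eta>0$.
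\end{remark}

\section{Related Discussion} \label{sec:discussion}

Nothing in this section is used in the proof. In each example below, the $T_i$ are independent standard exponential variables and $\beta=0$, so $I_1$ is uniform on $\N$. Potential outcomes are zero unless stated otherwise.

\subsection{Relationship to the Original Proof}

Both proofs start from the conditional independence of $Y$ and $T$, which we verify in the Appendix. They then differ in three places.
\begin{enumerate}
\item[(i)] \citet{ST} condition on shrinking intervals to find the distribution of $I_1$ given $(T_{(1)},X)$, and from it the conditional distribution function of the statistic. We integrate the joint density of $(I_1,T_{(1)})$ once and never condition on $T_{(1)}$.
\item[(ii)] They bound a sum of $n$ differences of normalized weights through a seven-step display that expands a difference of ratios. We compare unnormalized weights term by term in the single line \eqref{eq:compare}, where the number of units plays no role.
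\item[(iii)] They pass from closeness of distribution functions to a rejection probability using Lemma A.1 of \citet{RS}. Here the dependence of $\hat\beta_n$ on the data is handled by a set inclusion, which is immediate from the definition of the larger set.
\end{enumerate}

The discussion in \citet{ST} describes their proof as showing that the tests based on $\beta$ and on $\hat\beta_n$ have asymptotically equal rejection probabilities. That statement is not part of their theorem, and we do not prove it, since it can fail. Take $\alpha=1/2$, $n$ even, $X_{i,t}=S_n(i,Y,t,X)=\Ind\{i\text{ is even}\}$ and $\hat\beta_n=1/n$. With $\beta$, the critical value is $0$ and the test rejects with probability $1/2$. With $\hat\beta_n$, the odd units have total weight below $1/2$, so the critical value is $1$ and the test never rejects.

\subsection{Role of the Conventions} \label{sec:conv}

A separate bound on each $X_i$ would not suffice. Let $X_{i,t}=S_n(i,Y,t,X)=i$ and $\hat\beta_n=-n^{-1/2}$. The units $i>k$ have total estimated weight at most $e^{-k/\sqrt n}$. Hence $\hat c_n\leq\lceil\sqrt n\log(1/\alpha)\rceil$ and $E[\phi_n]\to1$.

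Nor would it suffice to impose Assumption \ref{ass:unconf} on finitely many values of $r$ at a time. Let $X=0$ and $Y_{i,t}(r_i)=\Ind\{r_i=T_{(1)}\}$. For each fixed $r$ we have $Y(r)=0$ almost surely, so this weaker assumption and \eqref{eq:null} both hold. The observed outcomes, however, are $Y_{i,t}=\Ind\{i=I_1\}$, and the test with $S_n(i,Y,t,X)=Y_{i,1}$ rejects almost surely once $n\geq1/\alpha$.

\section{Concluding Remarks} \label{sec:conclusion}

The validity of the test of \citet{ST} comes down to two facts. Its possible rejection sets are nested, and a small error in the Cox coefficient changes the hazard share of every set of units by a factor close to one. The second fact holds uniformly in the number of units, which explains why consistency suffices without a rate of convergence or sample splitting.

\appendix
\section{Appendix}

\subsection{Proof of Lemma \ref{lem:race}}

For a Borel set $B$, let $m(X,r)$ be a jointly measurable version of $P\{Y(r)\in B\,|\,X\}$. Assumption \ref{ass:unconf} gives $P\{Y\in B\,|\,X,T\}=m(X,T)$. By \eqref{eq:null}, $m(X,r)=m(X,0)$ almost surely for each $r$. Since $T$ has a density given $X$, Fubini's theorem yields $m(X,T)=m(X,0)$ almost surely. Hence $Y$ and $T$ are independent given $X$.

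Now condition on $(Y,X)$. This fixes the sets $R_t$ and leaves the $T_i$ independent, with survival functions $G_i(t)=P\{T_i>t\,|\,X_i\}$ and densities $\lambda(t)\exp(X_{i,t}'\beta)G_i(t)$. Unit $i$ adopts first at time $t$ when $T_i=t$ and all other times exceed $t$. The density of $(I_1,T_{(1)})$ at $(i,t)$ is therefore $\exp(X_{i,t}'\beta)\,q(t)$, where $q(t)=\lambda(t)\prod_{j\in\N}G_j(t)$. By \eqref{eq:share}, and because this density has total mass one,
\[
P\{I_1\in R_{T_{(1)}}\,|\,Y,X\}=\int_0^\infty W_t(R_t,\beta)\,q(t)\,dt\leq a\int_0^\infty W_t(\N,\beta)\,q(t)\,dt=a~.
\]
Taking expectations completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:main}}

Put $a=\alpha e^{2\epsilon}$. For each $t$, the sets
\[
U_t(c)=\{i\in\N:S_n(i,Y,t,X)>c\},\qquad c\in\Real~,
\]
form a finite nested family that includes the empty set. Let $R_t$ be the largest of them that satisfies \eqref{eq:share}. It is determined by finitely many inequalities between measurable functions of $(t,Y,X)$, so Lemma \ref{lem:race} applies to it.

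Write $W=W_{T_{(1)}}$ and $\hat R=U_{T_{(1)}}(\hat c_n)$, so that the test \eqref{eq:test} rejects exactly when $I_1\in\hat R$. The infimum in \eqref{eq:crit} is attained, by right-continuity, and so $W(\hat R,\hat\beta_n)\leq\alpha W(\N,\hat\beta_n)$. On the event $\{D_n\leq\epsilon\}$, exchanging $\beta$ and $\hat\beta_n$ multiplies each term of $W$ by at most $e^\epsilon$. Consequently,
\begin{equation}\label{eq:compare}
W(\hat R,\beta)\leq e^{\epsilon}\,W(\hat R,\hat\beta_n)\leq\alpha e^{\epsilon}\,W(\N,\hat\beta_n)\leq\alpha e^{2\epsilon}\,W(\N,\beta)~,
\end{equation}
and maximality gives $\hat R\subseteq R_{T_{(1)}}$ on this event. It follows that
\[
E[\phi_n]\leq P\{I_1\in R_{T_{(1)}}\}+P\{D_n>\epsilon\}\leq\alpha e^{2\epsilon}+P\{D_n>\epsilon\}~,
\]
which is \eqref{eq:bound}. Under Assumptions \ref{ass:prop}(d) and \ref{ass:cons}, $D_n\leq M\|\hat\beta_n-\beta\|=o_P(1)$. Letting $n\to\infty$ and then $\epsilon\downarrow0$ proves \eqref{eq:limsup}. \qed

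\end{document}
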